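# Sharper bounds for randomized algorithms for the additive multislope ski-rental problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive multislope ski-rental problem a player chooses among $k+1$ options with rental rates $r_0>\dots>r_k$. Hu and Xu [*RAIRO-Theor. Inf. Appl.* **51** (2017) 91–98] gave a randomized algorithm with competitive ratio $\frac{e}{e-1+r_k/r_0}$. We replace the total fall $r_k/r_0$ of the rate by a local one. Suppose that the offline rental rate keeps at least a fraction $\rho\in(0,1)$ of its value whenever time is multiplied by $\lambda>1$. For every such pair $(\rho,\lambda)$ we determine the best bound valid for all these instances. When $\rho\lambda\ge e^{1-1/\lambda}$ it equals
$$\frac{e}{e-(1-\rho)\frac{\lambda}{\lambda-1}(\rho\lambda)^{1/(\lambda-1)}},$$
and the ratio of Hu and Xu is its limit for $\rho=r_k/r_0>0$, $\lambda\to\infty$. We also lower their ratio by an explicit positive amount on every instance with at least three non-redundant slopes. Finally, among instances with $r_k=0$, the infimum of the optimal ratio is exactly $e^{1/e}$.

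**Mathematics Subject Classification.** 68W27, 91A80.

**Keywords and phrases.** Online algorithms, multislope ski rental, randomized algorithms, competitive ratio.

## 1. Introduction

Ski rental is the basic model of an online rent-or-buy decision. A skier who does not know how long the season will last may pay rent for as long as it continues, or pay once and ski for free afterwards. In continuous time, the best deterministic competitive ratio is 2 and the best randomized one is $\frac e{e-1}\approx1.582$, by the work of Karlin *et al.* [6, 7].

Lotker, Patt-Shamir and Rawitz [8] allowed a fraction $a$ of the rent to remain after the purchase, and proved that the optimal randomized ratio is then $\frac e{e-1+a}$. In [9] they treated $k+1$ options, called slopes. For the additive model they proved the bound $\frac{e-r_k/r_0}{e-1}$, and gave a binary search that approximates the optimal ratio of any given instance to any precision. That search does not show how the ratio depends on the slopes, and they asked for a better bound in terms of the slope parameters. Hu and Xu [4] obtained $\frac e{e-1+r_k/r_0}$, which is the best explicit bound that we know of. The non-additive model behaves differently: its worst-case ratios are $e$ for randomized algorithms [1, 9] and 4 for deterministic ones [10].

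The bound of [4] ignores the intermediate slopes. It is close to $\frac e{e-1}$ whenever $r_k/r_0$ is small, even if the rate falls in many small and well separated steps. In this paper we prove three results that take these slopes into account.

- Suppose the offline rate keeps a fraction $\rho>0$ of its value over every time window $[t,\lambda t]$. Then geometric instances are the hardest, and we find the exact worst-case ratio (Theorem 3.1). The bound of [4] for $r_k>0$ is the first case of this theorem. For $\rho=0.9$ and $\lambda=2$ we get $1.153$ for any number of slopes, while the bound of [4] can be arbitrarily close to $1.582$.
- For every instance with at least three non-redundant slopes, including those with $r_k=0$, we give a closed-form ratio strictly below that of [4]. The gain has the right order when the ratio of the last break-even time to the first is bounded (Theorem 4.1).
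- If $r_k=0$, the optimal ratio exceeds $e^{1/e}\approx1.445$, and this constant is best possible (Theorem 4.2). This conflicts with a lower bound stated by Fujiwara, Kitano and Fujito [2]; see the end of Section 4.

On a single instance, no algorithm can beat the optimum that is computed numerically in [9]. Our results concern the value of that optimum.

## 2. Problem statement and preliminaries

We use the model of [4, 9]. Slope $i\in\{0,\dots,k\}$ has buying cost $b_i$ and rental rate $r_i$, where $0=b_0<\dots<b_k$ and $r_0>\dots>r_k\ge0$. The player starts in slope 0, and a move from slope $i$ to slope $j>i$ costs $b_j-b_i$. We scale all costs so that $r_0=1$, and put
$$a=r_k,\qquad w_i=r_{i-1}-r_i,\qquad s_i=\frac{b_i-b_{i-1}}{w_i}\quad(1\le i\le k).$$
A slope that is not offline optimal on any interval is *redundant*, since a mixture of other slopes is at least as good. We delete such slopes, so that the break-even times satisfy $s_1<\dots<s_k$. The optimal offline cost is
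$$f(t)=\min_i(b_i+r_it)=at+\sum_{i=1}^kw_i\min(t,s_i).$$
Its right derivative $r(t)$ is the *offline rate*.

Let $P_i(t)$ be the probability that a randomized algorithm is in slope $i$ or higher at time $t$. Its expected buying cost, rental rate and total cost are
$$B(t)=\sum_iw_is_iP_i(t),\qquad R(t)=a+\sum_iw_i(1-P_i(t)),\qquad X(t)=B(t)+\int_0^tR(u)\,du.\tag{2.1}$$
The algorithm is *$c$-competitive* if $X(t)\le cf(t)$ for all $t$. The infimum of such $c$ over all algorithms is the *optimal ratio* $c^*$.

A *plan* is any family of measurable functions $P_i:[0,\infty)\to[0,1]$, with costs defined by (2.1). It need not be monotone in $i$ or in $t$. Since $s_iP_i+\sigma(1-P_i)$ lies between $s_i$ and $\sigma$, every plan satisfies
$$f(\sigma)\le B(t)+\sigma R(t)\le f(\sigma)+\sum_iw_i|s_i-\sigma|\qquad(\sigma,t\ge0).\tag{2.2}$$
For real $x$, define
$$g(x)=\max\Big\{r_k,\ \max_{1\le i\le k}\Big(r_{i-1}-\frac{x-b_{i-1}}{s_i}\Big)\Big\}.$$
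This function is nonincreasing and Lipschitz, and it interpolates the points $(b_i,r_i)$ linearly. Taking $\sigma=s_i$ in (2.2) shows that $R\ge g(B)$ for every plan.

Conversely, let $B:[0,\infty)\to[0,b_k]$ be nondecreasing. Draw $U$ uniformly from $(0,1)$, and enter slope $i$ once $B(t)\ge b_{i-1}+U(b_i-b_{i-1})$. This algorithm has expected buying cost $B$ and expected rate $g(B)$. We say that it *follows* $B$.

The next lemma restates the reduction to prudent and tight profiles of [9], and extends it to plans. We use the standard comparison principle for scalar differential equations that are Lipschitz in the unknown.

**Lemma 2.1.** *For $c\ge1$, let $B_c$ be the solution of*
$$B_c'(t)=c\,r(t)-g(B_c(t)),\qquad B_c(0)=0.\tag{2.3}$$
*If some plan is $c$-competitive, or if $c=c^*$, then $B_c$ is nondecreasing and the algorithm that follows $\min(B_c,b_k)$ is $c$-competitive.*

*Proof.* Given a $c$-competitive plan, put $A(t)=cf(t)-\int_0^tR$. Then $A\ge B\ge0$, so $A'=cr-R\le cr-g(A)$ almost everywhere. By comparison, $B_c\ge A\ge0$.

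Suppose that $v=c\,r(t_0)-g(B_c(t_0))<0$ for some $t_0$. As $r$ and $g$ are nonincreasing, $B_c(t_0)+v(t-t_0)$ is a supersolution of (2.3) for $t\ge t_0$. Hence $B_c\to-\infty$, a contradiction. So $B_c$ is nondecreasing. By continuous dependence on $c$, so is $B_{c^*}$.

Finally, $g(\min(B_c,b_k))=g(B_c)$. The algorithm therefore pays at most $B_c(t)+\int_0^tg(B_c)=cf(t)$. □

## 3. A randomized algorithm for gradual instances and its competitive ratio

Fix $0<\rho<1<\lambda$. We call an instance *$(\rho,\lambda)$-gradual* if
$$r(\lambda t)\ge\rho\,r(t)\qquad\text{for all }t>0.$$
Equivalently, $r_j\ge\rho\,r_{i-1}$ whenever $i\le j$ and $s_j<\lambda s_i$. In particular $r_k\ge\rho^k>0$.

The *geometric instance* $G_n$ has rates $r_i=\rho^i$ for $0\le i\le n$ and break-even times $s_i=\lambda^{i-1}$ for $1\le i\le n$. It is gradual. We write $C_n(\rho,\lambda)$ for its optimal ratio. By [8], $C_1(\rho,\lambda)=\frac e{e-1+\rho}$.

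For $\tau>0$, let $m=m(\tau)$ be the integer with $\lambda^{-m}\le\tau<\lambda^{1-m}$, and set
$$h(\tau)=e^{-\tau/\lambda}-\rho e^{-\tau},\qquad\gamma(\tau)=\frac{\rho^m\,h(\tau)}{h(\tau)-(1-\rho)e^{-\lambda^{-m}}}.$$
The denominator is positive by (3.2) below. If $m\le0$, put $\beta(\tau)=1$. If $m\ge1$, let $\beta(\tau)$ be the root $\beta>1$ of
$$\sum_{j=1}^m\lambda^{j-m}\ln\frac{\beta-\rho^j}{\beta-\rho^{j-1}}=\tau.$$
The root exists and is unique because the left side decreases from $\infty$ to $0$.

**Theorem 3.1.** *Let $0<\rho<1<\lambda$.*

*(a) Let $n\ge1$. On every $(\rho,\lambda)$-gradual instance with $r_k/r_0\ge\rho^n$, the algorithm of Lemma 2.1 with $c=C_n(\rho,\lambda)$ is $c$-competitive. No smaller $c$ can be achieved on $G_n$.*

*(b) The sequence $C_n(\rho,\lambda)$ is nondecreasing, with limit*
$$C(\rho,\lambda)=\min_{\tau>0}\max\{\beta(\tau),\gamma(\tau)\}.$$

*Hence $C(\rho,\lambda)$ is the least competitive ratio that can be guaranteed on all $(\rho,\lambda)$-gradual instances.*

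*Proof.* Parts (i)–(iii) prove (a) by carrying an algorithm for $G_n$ over to any gradual instance. Parts (iv) and (v) prove (b).

**(i) A schedule for $G_n$.** Fix $c>c'>C_n$, and consider (2.3) for $G_n$. By comparison $B_c\ge B_{c'}$, and by Lemma 2.1 $g(B_{c'})\le c'r$. Thus
$$B_c'\ge cr-g(B_{c'})\ge(c-c')\rho^n,$$
so $B_c$ increases strictly to infinity.

For $u\in(i-1,i]$ and $i\ge1$, put $\omega(u)=(1-\rho)\rho^{i-1}$. On the same interval put $\sigma(u)=\lambda^{i-1}$ if $i\le n$, and $\sigma(u)=\infty$ if $i>n$. The offline cost of $G_n$ is then $\int_0^\infty\omega(u)\min(\sigma(u),t)\,du$.

For $0\le x\le n$, let $\theta(x)$ be the time at which $B_c$ equals $\int_0^x\omega\sigma$. The function $\theta$ is continuous and strictly increasing, and the rental rate at time $\theta(x)$ is $\int_x^\infty\omega$. Put $\sigma=\theta=0$ on $(-\infty,0]$. We claim that for all integers $j\ge0$ and all $0\le x\le n$,
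$$\int_0^x\omega(u)\sigma(u-j)\,du+\int_0^\infty\omega(u)\,\theta\big(\min(u,x)-j\big)\,du=c\int_0^\infty\omega(u)\min\big(\sigma(u-j),\theta(x-j)\big)\,du.\tag{3.1}$$
For $j=0$, this is (2.3) integrated up to time $\theta(x)$. If $x\le j$, all three integrals vanish. Otherwise, since $\omega(u+j)=\rho^j\omega(u)$ for $u>0$, it is $\rho^j$ times the case $j=0$ at the point $x-j$.

**(ii) Geometric rates.** Call an instance a *chain* if its rates are $1,\rho,\dots,\rho^\ell$ with $\ell\le n$, and its break-even times $z_1,\dots,z_\ell$ satisfy $z_{i+1}\ge\lambda z_i$. We show that every chain has a $c$-competitive plan. This is trivial for $\ell=0$, so let $\ell\ge1$.

Put $z_0=0$ and $d_j=z_{j+1}-\lambda z_j$ for $0\le j<\ell$. Then $d_j\ge0$ and $d_0>0$. Let $z(u)=z_i$ on $(i-1,i]$ for $i\le\ell$, and $z(u)=\infty$ for $u>\ell$. Telescoping gives
$$z(u)=\sum_jd_j\,\sigma(u-j)\qquad(0<u\le\ell).$$
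We combine the schedules with the same coefficients:
$$T(x)=\sum_jd_j\,\theta(x-j)\qquad(0\le x\le\ell).$$
This function is continuous and strictly increasing, with $T(0)=0$. Let $P_i(t)$ be the length of $\{u\in(i-1,i]:T(u)\le t\}$. By (3.1), the cost of this plan at time $T(x)$ is
$$\begin{aligned}\int_0^x\omega z\,du+\int_0^\infty\omega(u)\,T(\min(u,x))\,du&=c\int_0^\infty\omega(u)\sum_jd_j\min\big(\sigma(u-j),\theta(x-j)\big)\,du\\&\le c\int_0^\infty\omega(u)\min\big(z(u),T(x)\big)\,du.\end{aligned}$$
The last integral is the offline cost of the chain at time $T(x)$. After time $T(\ell)$ the plan pays at rate $\rho^\ell$, which is at most the offline rate. So the plan is $c$-competitive.

**(iii) General gradual instances.** For $0<x\le1$, put $s(x)=s_i$ if $r_i<x\le r_{i-1}$, and $s(x)=\infty$ if $x\le r_k$. Then $t<s(x)$ holds exactly when $r(t)\ge x$. Consequently
$$f(t)=\int_0^1\min(s(x),t)\,dx,\qquad s(\rho x)\ge\lambda s(x),$$
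where the inequality follows from gradualness.

For $y\in(\rho,1]$, consider the numbers $z_i=s(\rho^{i-1}y)$, $i\ge1$. Since $\rho^ny\le r_k$, at most $n$ of them are finite. The finite ones define a chain $I_y$, which is piecewise constant in $y$.

Each $x\in(0,1]$ is uniquely of the form $\rho^{i-1}y$. Let $Q(x,t)$ be the $i$th component of the plan for $I_y$ from (ii), with $Q(x,t)=0$ if $s(x)=\infty$. Fix $t$, use the convention $\infty\cdot0=0$, and put
$$\Phi(x)=s(x)Q(x,t)+\int_0^t(1-Q(x,u))\,du-c\min(s(x),t).$$
Part (ii) says that $\sum_{i\ge1}\rho^{i-1}\Phi(\rho^{i-1}y)\le0$ for every $y$. Integrating over $y\in(\rho,1]$ gives $\int_0^1\Phi\le0$. This is the inequality $X(t)\le cf(t)$ for the plan
$$P_i(t)=\frac1{w_i}\int_{r_i}^{r_{i-1}}Q(x,t)\,dx.$$
By Lemma 2.1, $c^*\le c$. Letting $c\downarrow C_n$ and using the lemma again proves (a). Applying (a) to $G_n$, with $n+1$ in place of $n$, gives $C_n\le C_{n+1}$.

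**(iv) An upper bound for the limit.** In the rest of the proof, $b_i$, $r$ and $g$ refer to the infinite geometric instance, with $g=0$ beyond $\sup_ib_i$. The functions belonging to $G_n$ are $\max(r,\rho^n)$ and $\max(g,\rho^n)$.

Let $\bar r(t)=\rho^i$ on $[\lambda^{i-1},\lambda^i)$ for every integer $i$. Then $\bar r(\lambda t)=\rho\,\bar r(t)$ and $\bar r\ge r$, with equality for $t\ge1/\lambda$. Splitting the following integral at $\lambda^{-m}$ gives
$$J(\tau):=\int_{\tau/\lambda}^\tau e^{-u}\bar r(u)\,du=\rho^{-m}\Big(h(\tau)-(1-\rho)e^{-\lambda^{-m}}\Big).\tag{3.2}$$
Thus $\gamma=h/J$ is continuous, and $\gamma(\tau)>\rho^m$.

Fix $\tau$, write $\beta,\gamma$ for $\beta(\tau),\gamma(\tau)$, and let $c=\max\{\beta,\gamma\}$. On $[\tau/\lambda,\tau]$, let $L$ solve
$$L'=\gamma\bar r-1+L,\qquad L(\tau/\lambda)=0.$$
Since $(e^{-u}(L-1))'=\gamma e^{-u}\bar r$ and $\gamma J=h$, we get $L(\tau)=1-\rho$. The derivative $L'$ keeps its sign on each side of $\lambda^{-m}$. Moreover, $\gamma\bar r-1+L$ equals $\gamma\rho^{-m}-1>0$ at the left end, and $\rho(\gamma\rho^{-m}-1)>0$ at the right end. So $L$ is increasing.

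Put $t_i=\tau\lambda^{i-1}$. For $i\ge\max(m,0)$, define
$$B(t)=b_i+(\rho\lambda)^iL(t/\lambda^i)\qquad(t_i\le t\le t_{i+1}).$$
On this interval $B$ rises from $b_i$ to $b_{i+1}$. As $t_i\ge1/\lambda$, it satisfies $B'+g(B)=\gamma r$ there. It remains to define $B$ on the initial interval.

- If $m\le0$, let $B=0$ on $[0,t_0]$. There $g(B)=1<\gamma\rho^{-m}\le\gamma r(t)$.
- If $m\ge1$, let $B'+g(B)=\beta$ with $B(0)=0$. Passing from $b_{j-1}$ to $b_j$ takes time $\lambda^{j-1}\ln\frac{\beta-\rho^j}{\beta-\rho^{j-1}}$. So $B$ reaches $b_m$ exactly at $t_m<1$, and $r=1$ until then.

In both cases $B$ is continuous and nondecreasing, and $B'+g(B)\le cr$ almost everywhere. On $G_n$, the algorithm that follows $\min(B,b_n)$ pays at rate at most $c\max(r,\rho^n)$. Hence $C_n\le\max\{\beta(\tau),\gamma(\tau)\}$ for all $n$ and $\tau$.

**(v) A lower bound for the limit.** Let $c=\lim C_n$, so that $1<c<\infty$. Let $B$ solve (2.3) for the infinite instance. The right side of (2.3) for $G_n$ converges uniformly to that for the infinite instance. By Lemma 2.1, $B$ is therefore a limit of nondecreasing functions. It follows that $g(B(t))\le c\,r(t)$ for all $t$.

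Since $r(t)\to0$, the function $B$ reaches every $b_i$. For $i\ge1$, write the first time at which it does so as $\tau_i\lambda^{i-1}$. Then $\rho^i\le c\rho^{i-1}\bar r(\tau_i)$, so $\tau=\sup_i\tau_i$ is finite. We show that $c\ge\beta(\tau)$ and $c\ge\gamma(\tau)$.

The first inequality is clear if $m=m(\tau)\le0$. If $m\ge1$, then $B$ reaches $b_m$ by time $\tau\lambda^{m-1}<1$, and $B'+g(B)=c$ until then. Hence
$$\sum_{j=1}^m\lambda^{j-1}\ln\frac{c-\rho^j}{c-\rho^{j-1}}\le\tau\lambda^{m-1},$$
which means that $c\ge\beta(\tau)$.

For the second, put $L_i(u)=(B(\lambda^iu)-b_i)/(\rho\lambda)^i$. Then $L_i(\tau_i/\lambda)=0$. Also $L_i(\tau)\ge1-\rho$, because $\tau\ge\tau_{i+1}$. From $r\le\bar r$ and $g(x)\ge\rho^i-(x-b_i)/\lambda^i$ we obtain $L_i'\le c\bar r-1+L_i$. Multiplying by $e^{-u}$ and integrating gives
$$e^{-\tau_i/\lambda}-\rho e^{-\tau}\le c\int_{\tau_i/\lambda}^\tau e^{-u}\bar r(u)\,du.$$
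Since $\tau_i$ can be chosen arbitrarily close to $\tau$, we conclude that $h(\tau)\le cJ(\tau)$, that is, $c\ge\gamma(\tau)$. Together with (iv), this proves (b) and shows that the minimum is attained. □

**Corollary 3.2.** *If $0<\rho<1<\lambda$ and $\rho\lambda\ge e^{1-1/\lambda}$, then*
$$C(\rho,\lambda)=\frac e{e-(1-\rho)\frac\lambda{\lambda-1}(\rho\lambda)^{1/(\lambda-1)}}.$$

*Proof.* The function $h$ increases up to $\tau^*=\frac{\lambda\ln(\rho\lambda)}{\lambda-1}$ and decreases afterwards. On each interval where $m$ is constant, $\gamma$ is a decreasing function of $h$. As $\gamma$ is continuous, its global minimum is at $\tau^*$.

The hypothesis gives $\tau^*\ge1$, and $\ln(\rho\lambda)<\lambda-1$ gives $\tau^*<\lambda$. Thus $m(\tau^*)=0$ and $\beta(\tau^*)=1<\gamma(\tau^*)$. It remains to substitute $h(\tau^*)=(1-1/\lambda)(\rho\lambda)^{-1/(\lambda-1)}$. □

Every instance with $r_k>0$ is $(r_k/r_0,\lambda)$-gradual for all $\lambda$. So the bound of Hu and Xu for these instances is the case $n=1$ of Theorem 3.1(a). It is also the limit $\lambda\to\infty$ of Corollary 3.2.

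**Corollary 3.3.** *Let $0<\rho<1<\lambda$. If $r_i\ge\rho r_{i-1}$ for $1\le i\le k$ and $s_{i+1}\ge\lambda s_i$ for $1\le i<k$, then $c^*\le C_k(\rho,\lambda)\le C(\rho,\lambda)$. In particular, if $\lambda=2$ and $\rho\ge\sqrt e/2$, then*
$$c^*\le\frac e{e-4\rho(1-\rho)}.$$

Corollary 3.3 follows because such an instance is gradual and has $r_k\ge\rho^k$. For example, on $G_{20}$ the ratio of [4] is about $1.477$ for $(\rho,\lambda)=(0.9,2)$, and about $1.579$ for $(\rho,\lambda)=(0.75,3)$. Our bounds are $1.153$ and $1.261$.

## 4. A randomized algorithm for general instances and its competitive ratio

Theorem 3.1 does not apply when $r_k=0$, and it need not give a strict gain on every other instance. We now modify the algorithm of [4] so that it gains whenever $k\ge2$. The idea is to lend part of the early budget of each step $j$ to the steps $i<j$, where it saves more rent. Define
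$$\Delta=\min_{1\le m\le k}\frac{\sum_{i<j}w_iw_j\,(1-s_i/s_j)\min(s_i,s_m)}{5\,(r_0-r_k)\,\big(f(s_m)+r_ks_m\big)}.$$

**Theorem 4.1.** *For every instance with $k\ge2$ and no redundant slope, $\Delta>0$ and*
$$\frac{e\,\big(1-20(s_k/s_1)^2\Delta\big)}{e-1+r_k/r_0}\ \le\ c^*\ \le\ \frac{e-\Delta}{e-1+r_k/r_0}.$$

*Proof.* Write $E=e-1+a$ and $W=1-a=\sum_iw_i$. Clearly $\Delta>0$, and the term $m=1$ shows that $\Delta\le W/10$.

**(i) The upper bound.** The algorithm of [4] is the plan $P_i^0(t)=(e^{\min(t/s_i,1)}-1)/E$. The quantity $s_i(P_i^0)'+1-P_i^0$ equals $(e+a)/E$ before $s_i$ and $a/E$ afterwards. So the cost of this plan is exactly $ef(t)/E$.

Let $\chi(x)=x(1-x^2)$ on $[0,1]$, and $\chi(x)=0$ for $x>1$. For $i<j$, put $y_{ij}=s_i/s_j$ and $\zeta_{ij}=(4+y_{ij})/5$. Define
$$P_i(t)=P_i^0(t)+\frac1{WE}\Big[\sum_{j>i}w_j\zeta_{ij}\,\chi(t/s_i)-\sum_{l<i}w_ly_{li}\,\chi(t/s_l)\Big].$$
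The subtracted term is at most $\min(t/s_i,1)/E\le P_i^0(t)$. The added term is at most $1-P_i^0(t)$, because $\chi(x)\le(1-x)e^x\le e-e^x$ on $[0,1]$. Hence $P$ is a plan.

With $x=t/s_i$, the two terms belonging to a pair $i<j$ lower the cost (2.1) by
$$\frac{w_iw_js_i}{WE}\Big[(1-\zeta_{ij})\chi(x)+(\zeta_{ij}-y_{ij})\int_0^x\chi\Big]=\frac{w_iw_js_i(1-y_{ij})}{5WE}\Big[\chi(x)+4\int_0^x\chi\Big].$$
The last bracket equals $x+2x^2-x^3-x^4\ge x$ for $x\le1$, and equals 1 for $x\ge1$. Therefore
$$X(t)\le\frac{ef(t)-\Gamma(t)}E,\qquad\text{where}\quad\Gamma(t)=\frac1{5W}\sum_{i<j}w_iw_j(1-y_{ij})\min(t,s_i).$$
Both $\Gamma(t)$ and $f(t)+at$ are linear between consecutive points of $0,s_1,\dots,s_k$. So $\Gamma(t)\ge\Delta(f(t)+at)$ on $[0,s_k]$. With $c=(e-\Delta)/E$, this gives
$$X(t)\le cf(t)-\frac{\Delta at}E\qquad(0\le t\le s_k).$$

At time $s_k$, every $P_i$ equals $1-a/E$ and the rental rate is $ea/E$. At that moment we raise every $P_i$ by $\delta=\Delta a/(WE)\le a/E$, and keep it constant afterwards. This costs $\delta b_k\le\Delta as_k/E$, and it lowers the rate to $ca$. The resulting plan is $c$-competitive, and Lemma 2.1 turns it into an algorithm.

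**(ii) The lower bound.** As in the classical problem, let the game end at an exponentially distributed time $T$, with mean $\sigma$. For every plan, $\mathbb E X(T)=\mathbb E[B(T)+\sigma R(T)]$. Apply (2.2) to an optimal algorithm and to $P^0$:
$$c^*\,\mathbb Ef(T)\ge f(\sigma),\qquad\frac eE\,\mathbb Ef(T)\le f(\sigma)+\sum_jw_j|s_j-\sigma|.$$
It follows that
$$c^*\ge\frac eE\Big(1-\frac1{f(\sigma)}\sum_jw_j|s_j-\sigma|\Big).$$
Let $S=\sum_{i<j}w_iw_j(1-y_{ij})$. Averaging over $\sigma=s_i$ with weights $w_i/W$ shows that some such $\sigma$ satisfies $\sum_jw_j|s_j-\sigma|\le2s_kS/W$. Finally, $f(\sigma)\ge s_1$ and $\Delta\ge s_1S/(10Ws_k)$, which gives the claim. □

Theorem 4.1 shows that the ratio of [4] is optimal only for two slopes. It also explains why the break-even times must enter any improvement: if the rates are fixed and $s_k/s_1\to1$, then $\Delta\to0$ and $c^*$ tends to that ratio.

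We next find how small the ratio can be when a pure buy option exists. The lower bound uses a power weight, as in the inequalities of Hardy and Copson [3, Chap. IX]. The upper bound speeds up, by a factor $e$, the rule of Irani *et al.* [5] that follows the offline slope.

**Theorem 4.2.** *Every instance with $r_k=0$ has $c^*>e^{1/e}$. Conversely, for every $k\ge1$ there is an instance with $k+1$ slopes and $r_k=0$ on which a deterministic algorithm is $e^{1/e+2/\sqrt k}$-competitive.*

*Proof.* **(i) The lower bound.** Let $d\mu=t^{-1-1/e}\,dt$ on $(0,\infty)$. Since $f(t)\le\min(t,b_k)$, the integral $M=\int f\,d\mu$ is finite. For an optimal algorithm, Fubini's theorem and (2.2) give
$$c^*M\ge\int X\,d\mu=\int\big(B(t)+et\,R(t)\big)\,d\mu(t)\ge\int f(et)\,d\mu(t)=e^{1/e}M.$$
In particular $c^*>1$, so the algorithm of Lemma 2.1 has $P_1(t)>0$ for all $t>0$. For $0<t<s_1/e$ it satisfies
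$$B(t)+etR(t)-f(et)=\sum_iw_iP_i(t)(s_i-et)>0.$$
The second inequality is therefore strict for this algorithm.

**(ii) The construction.** Let $N=\sqrt k$. Define $F(t)=t$ for $t\le1$ and
$$F(t)=t\exp\Big(-\frac{(\ln t)^2}{2N}\Big)\qquad(1\le t\le e^N),$$
and let $F$ be constant after $e^N$. The function $\alpha(t)=tF'(t)/F(t)$ is $1-(\ln t)/N$, truncated to $[0,1]$. Both $\alpha(t)$ and $F(t)/t$ are nonincreasing. Hence $F$ is concave, and strictly so on $[1,e^N]$.

For $0\le i\le k$, let slope $i$ be the tangent to $F$ at $u_i=e^{i/N}$. This gives a valid instance with $b_0=0$, $r_0=1$, $r_k=0$ and $f\ge F$. The algorithm enters slope $i\ge1$ at time $u_i/e$.

Its buying cost at time $t$ is at most the intercept $(1-\alpha(et))F(et)$ of the tangent at $et$. Its rate at time $u$ is at most $F'(e^{1-1/N}u)$, so its total rent is at most $e^{1/N-1}F(et)$. Moreover,
$$\ln\frac{F(et)}{F(t)}\le\alpha(t)\le\alpha(et)+\frac1N.$$
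Writing $\alpha=\alpha(et)$ and using $1+z\le e^z$, we obtain
$$X(t)\le e^{2/N}\Big(1+\frac1e-\alpha\Big)e^{\alpha}F(t)\le e^{1/e+2/N}f(t).\qquad\square$$

**Corollary 4.3.** *If $r_k=0$, then $e^{1/e}<c^*\le\frac e{e-1}$, with equality on the right exactly when $k=1$. The constant $e^{1/e}$ cannot be increased, even for deterministic algorithms.*

Fujiwara, Kitano and Fujito [2] state that no deterministic strategy achieves a ratio below $\frac e{e-1}$, even on the easiest instance with a pure buy option. That statement does not hold in the model of Section 2, since $e^{1/e+2/\sqrt k}<\frac e{e-1}$ for $k\ge500$. We make no claim about the source of the discrepancy.

## 5. Conclusion

For the additive multislope ski-rental problem, Hu and Xu bounded the randomized competitive ratio by $\frac e{e-1+r_k/r_0}$. We have shown that this bound, for $r_k>0$, is the first member of a family of sharp bounds for $(\rho,\lambda)$-gradual instances, and we have determined the limit $C(\rho,\lambda)$ of the family. We have also improved the bound strictly for all instances with at least three non-redundant slopes. With a pure buy option, the optimal ratio lies in $(e^{1/e},\frac e{e-1}]$, and neither end can be improved. The gain in Theorem 4.1 is proved to have the right order only when $s_k/s_1$ is bounded. Finding a closed form of the right order for all instances remains open.
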